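# Quantitative stability of multistage stochastic linear programs via clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability estimate for optimal values that Jiang and Chen (2018) derive from two calm modifications. It assumes relatively complete recourse and a growth condition for both the original and the perturbed problem, with decisions in both adapted to the original filtration. One explicit clipping formula replaces the two modifications, the Lipschitz estimates for polyhedral multifunctions and the measurable selection theorem. When perturbed decisions may use only the perturbed history, we prove one side of the estimate, and the other side under a conditional independence condition. A three-stage example shows that this other side is false without some additional condition.

**Keywords:** Multistage stochastic programming; Quantitative stability; Fourier–Motzkin elimination; Nonanticipativity

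## 1. Introduction

Let $T\ge2$ and let $\xi=(\xi_1,\dots,\xi_T)$ be an $\mathbb R^s$-valued process with finite $T$th moments and deterministic $\xi_1$. Put $\xi^t=(\xi_1,\dots,\xi_t)$ and $\mathcal F_t=\sigma(\xi^t)$. For an $(\mathcal F_t)$-adapted data process $\zeta$, such as $\xi$ itself, the multistage stochastic linear program is

$$
\upsilon(\zeta)=\inf_x\ \mathbb E[F(x,\zeta)],\qquad F(x,\zeta)=\langle c_1,x_1\rangle+\sum_{t=2}^T\langle c_t(\zeta_t),x_t\rangle. \tag{1}
$$

The infimum is over the decisions that are *feasible for $\zeta$*. These are the $(\mathcal F_t)$-adapted processes $x$ with integrable cost such that $x_1\in D_1\subseteq\mathbb R^n$ and, almost surely,

$$
x_t\in D_t(x_{t-1},\zeta_t):=\{z\in X_t: A_tz=h_t(\zeta_t)-B_t(\zeta_t)x_{t-1}\},\qquad t=2,\dots,T. \tag{2}
$$

Here $X_t\subseteq\mathbb R^n$ is a nonempty polyhedron, $A_t\in\mathbb R^{m\times n}$, and $c_t,B_t,h_t$ are affine. We use Euclidean norms for vectors, operator norms for matrices, and $\|\zeta\|=\max_t\|\zeta_t\|$ for paths. Fix $K\ge1$ such that each $g\in\{c_t,B_t,h_t\}$ satisfies

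$$
\|g(a)-g(a')\|\le K\|a-a'\|,\qquad \|g(a)\|\le K\max\{1,\|a\|\}.
$$

Heitsch, Römisch and Strugarek [1] bounded the change in the optimal value by an $L_r$-distance plus a filtration distance. Küchler [4] removed the second term for nonanticipative approximations by assuming continuity of the conditional distributions. Pflug and Pichler [5] work with the nested distance, and Yang, Chen and Xu [9] treat a nonlinear model under Lipschitz conditions on the conditional distributions. The work closest to ours is that of Jiang and Chen [3], who use neither a filtration distance nor continuity of conditional distributions. They build two calm modifications from nearest-point projections. This requires Hausdorff–Lipschitz estimates for $D_t$ [6, Example 9.35] and a measurable selection theorem [6, Theorem 14.37].

Our purpose is to prove their estimate with one construction and without either tool. We keep the idea, common to [1,3,4], of repairing an optimal decision forward in time. The setting is as follows.

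**Definition 1.1** ([3,4]). An *approximation* of $\xi$ is a process $\tilde\xi$ with finite $T$th moments such that $\tilde\xi_1=\xi_1$ and $\tilde\xi_t=f_t(\xi^t)$, where the $f_t$ are measurable and $(f_1,\dots,f_T)$ maps the support of $\xi$ into itself.

For an approximation $\tilde\xi$, write

$$
M=\max\{1,\|\xi\|,\|\tilde\xi\|\},\qquad \Delta=\|\xi-\tilde\xi\|.
$$

Note that $M^{T-1}\Delta\le 2M^T$ is integrable.

**Assumption 1** (Relatively complete recourse). For $\zeta\in\{\xi,\tilde\xi\}$ and $2\le t\le T$, the set $D_t(x_{t-1},\zeta_t)$ is almost surely nonempty whenever $x_1,\dots,x_{t-1}$ are adapted and satisfy the constraints for $\zeta$ up to stage $t-1$.

**Assumption 2** (Growth). For a given constant $C\ge1$, each of the two problems being compared has an optimal solution $x$ such that, with $\zeta$ denoting its data process,

$$
\|x_t\|\le C^t\max\{1,\|\zeta\|\}^{t-1}\quad\text{a.s.},\qquad t=1,\dots,T. \tag{3}
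$$

In [3], Assumption 1 is imposed on a whole neighbourhood of $\xi$. The growth condition there has the stagewise form $\|x_1\|\le C$, $\|x_t\|\le C\max\{1,\|x_{t-1}\|\}\max\{1,\|\zeta^t\|\}$, which implies (3) by induction. It is not enough to impose it on the original problem alone (Example 3.2).

The estimate to be proved under these assumptions is

$$
|\upsilon(\xi)-\upsilon(\tilde\xi)|\le L\,\mathbb E\big[M^{T-1}\Delta\big]. \tag{4}
$$

**Remark 1.2** (Relation to the statement in [3]). The text of [3] available to us ends shortly after its Definition 2.1, before the theorem is stated. We have therefore reconstructed the form of (4) from its abstract, hypotheses and constructions. The exponent $T-1$ is the smallest possible (Example 3.3).

The perturbed value can be understood in two ways. In (1), decisions remain adapted to $(\mathcal F_t)$. This is the convention under which the class II modification of [3] is admissible, since that modification is built from $x_t^*(\xi^t)$, with $x^*$ optimal for $\xi$. Alternatively, one may admit only decisions adapted to $\mathcal G_t=\sigma(\tilde\xi^t)\subseteq\mathcal F_t$. We denote the resulting value by $\upsilon_{\mathcal G}(\tilde\xi)$.

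Under the first convention we prove (4) in full (Theorem 2.3). Under the second, which the notation of [3] also suggests, the two-sided estimate is false in general, and so is any Hölder estimate in an $L_p$-distance (Example 3.1). Corollary 2.4 gives a valid version for that convention.

## 2. Main results

A number is moved into an interval by clipping it at the endpoints. Fourier–Motzkin elimination lets us do the same for a polyhedron, one coordinate at a time. Stoian et al. [7] use this construction, for a fixed polyhedron, to enforce constraints in generative models. We need its Lipschitz dependence on a parameter, which is a single-valued form of classical results of Hoffman [2] and of Walkup and Wets [8].

**Lemma 2.1.** *Let $\Pi\subseteq\mathbb R^m\times\mathbb R^n$ be a polyhedron and $\Pi(b)=\{z:(b,z)\in\Pi\}$. There is a Lipschitz map $R:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ such that $R(b,u)\in\Pi(b)$ whenever $\Pi(b)\neq\emptyset$, and $R(b,u)=u$ whenever $u\in\Pi(b)$.*

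**Proof.** Put $\Pi_n=\Pi$. For $j=n,\dots,1$, write the inequalities of $\Pi_j$ that involve $z_j$ as $\alpha_j\le z_j\le\beta_j$. Here $\alpha_j$ is a maximum and $\beta_j$ a minimum of finitely many affine functions of $(b,z_1,\dots,z_{j-1})$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The remaining inequalities, together with $\alpha_j\le\beta_j$, define a polyhedron $\Pi_{j-1}$, which is the projection of $\Pi_j$ along $z_j$. Define $R(b,u)=z$ successively by

$$
z_j=\max\{\alpha_j,\min\{u_j,\beta_j\}\},\qquad j=1,\dots,n.
$$

Infinite bounds drop out, so $R$ is a finite composition of affine maps, maxima and minima. Hence it is Lipschitz. If $\Pi(b)\ne\emptyset$, then $b\in\Pi_0$, and step $j$ extends a point of $\Pi_{j-1}$ to a point of $\Pi_j$, so $(b,z)\in\Pi$. If $u\in\Pi(b)$, then each step returns $z_j=u_j$. ∎

Let $R_t$ be this map for $\Pi=\{(b,z):z\in X_t,\ A_tz=b\}$, and let $H\ge1$ be a common Lipschitz constant of $R_2,\dots,R_T$. Put

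$$
\gamma=3HKC,\qquad L=T\gamma^T.
$$

**Proposition 2.2.** *Let $\tilde\xi$ be an approximation of $\xi$, let Assumption 1 hold, and let $(\zeta,\eta)$ be $(\xi,\tilde\xi)$ or $(\tilde\xi,\xi)$. If $x$ is feasible for $\zeta$ and satisfies (3), then*

$$
y_1=x_1,\qquad y_t=R_t\big(h_t(\eta_t)-B_t(\eta_t)y_{t-1},\ x_t\big),\quad t=2,\dots,T, \tag{5}
$$

*is feasible for $\eta$, and $|F(y,\eta)-F(x,\zeta)|\le LM^{T-1}\Delta$ almost surely.*

**Proof.** Since $R_t$ is continuous, $y$ is adapted. By Assumption 1 and Lemma 2.1, it satisfies the constraints for $\eta$ at each successive stage.

The lemma also gives $x_t=R_t(h_t(\zeta_t)-B_t(\zeta_t)x_{t-1},\,x_t)$. Subtracting this from (5) and writing $e_t=\|y_t-x_t\|$, we obtain

$$
\begin{aligned}
e_t&\le H\big(\|h_t(\eta_t)-h_t(\zeta_t)\|+\|B_t(\eta_t)\|\,e_{t-1}+\|B_t(\eta_t)-B_t(\zeta_t)\|\,\|x_{t-1}\|\big)\\
&\le HK\big(\Delta+Me_{t-1}+C^{t-1}M^{t-2}\Delta\big).
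\end{aligned}
$$

Since $e_1=0$, induction gives

$$
e_t\le\gamma^{t-1}M^{t-2}\Delta, \tag{6}
$$

because at step $t$ each of the three terms in the last bracket is at most $C\gamma^{t-2}M^{t-2}\Delta$.

The first-stage costs agree, and for $t\ge2$,

$$
|\langle c_t(\eta_t),y_t\rangle-\langle c_t(\zeta_t),x_t\rangle|\le KMe_t+K\Delta\|x_t\|\le K(\gamma^{t-1}+C^t)M^{t-1}\Delta\le\gamma^TM^{T-1}\Delta.
$$

Summing over $t$ gives the stated bound, which also shows that $F(y,\eta)$ is integrable. ∎

**Theorem 2.3.** *Let $\tilde\xi$ be an approximation of $\xi$. Suppose that Assumptions 1 and 2 hold for the problems (1) with data $\xi$ and $\tilde\xi$, both with $(\mathcal F_t)$-adapted decisions. Then*

$$
|\upsilon(\xi)-\upsilon(\tilde\xi)|\le L\,\mathbb E\Big[\max\{1,\|\xi\|,\|\tilde\xi\|\}^{T-1}\,\|\xi-\tilde\xi\|\Big],
$$

*where $L$ depends only on $T$, $K$, $C$ and the pairs $(A_t,X_t)$.*

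**Proof.** Apply Proposition 2.2 to an optimal solution $x$ for $\zeta$ that satisfies (3). This gives

$$
\upsilon(\eta)\le\mathbb E[F(y,\eta)]\le\upsilon(\zeta)+L\,\mathbb E[M^{T-1}\Delta]
$$

for both choices of $(\zeta,\eta)$. ∎

This completes the proof of (4). Since $M\le1+\|\xi\|+\Delta$, Hölder's inequality bounds its right-hand side by

$$
L\,(1+\|\xi\|_{L_T}+\delta)^{T-1}\,\|\xi-\tilde\xi\|_{L_T}\qquad\text{whenever }\|\xi-\tilde\xi\|_{L_T}\le\delta.
$$

We now turn to the second convention of Remark 1.2. The extra step is to average a decision by conditional expectation, a device also used in [1,5].

**Corollary 2.4.** *Let $\tilde\xi$ be an approximation of $\xi$. Suppose that Assumption 1 holds, and that Assumption 2 holds for the problems defining $\upsilon(\xi)$ and $\upsilon_{\mathcal G}(\tilde\xi)$. Then*

$$
\upsilon(\xi)-\upsilon_{\mathcal G}(\tilde\xi)\le L\,\mathbb E[M^{T-1}\Delta].
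$$

*If, in addition, $\mathcal F_t$ and $\mathcal G_T$ are conditionally independent given $\mathcal G_t$ for every $t$, then the same bound holds for $|\upsilon(\xi)-\upsilon_{\mathcal G}(\tilde\xi)|$.*

**Proof.** An optimal solution for $\upsilon_{\mathcal G}(\tilde\xi)$ is also $(\mathcal F_t)$-adapted. So Proposition 2.2 with $(\zeta,\eta)=(\tilde\xi,\xi)$ gives the first claim.

For the second, apply the proposition with $(\zeta,\eta)=(\xi,\tilde\xi)$ to an optimal $x$ satisfying (3), and put $\bar y_t=\mathbb E[y_t\mid\mathcal G_T]$. By (3) and (6), $\|y_t\|$ is at most a constant times $M^{t-1}$, so every term in the constraints and the cost is integrable. Conditional independence gives $\bar y_t=\mathbb E[y_t\mid\mathcal G_t]$, so $\bar y$ is $(\mathcal G_t)$-adapted. Also $\bar y_1=y_1\in D_1$.

For the data $\tilde\xi$, the constraints (2) and the cost are linear in the decisions, with $\mathcal G_T$-measurable coefficients. Hence $\bar y$ satisfies the constraints and has the same expected cost as $y$. Therefore

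$$
\upsilon_{\mathcal G}(\tilde\xi)\le\mathbb E[F(y,\tilde\xi)]\le\upsilon(\xi)+L\,\mathbb E[M^{T-1}\Delta].\qquad∎
$$

The conditional independence condition holds in each of the following cases:

- $T=2$;
- $\mathcal G_t=\mathcal F_t$ for all $t<T$;
- the $\xi_t$ are independent and each $f_t$ depends on $\xi_t$ alone.

## 3. Examples

The first example shows that the additional condition in Corollary 2.4 cannot simply be deleted. That a small perturbation can destroy valuable information is well known, and motivates the filtration distance of [1]. Here it happens for one fixed bounded process and within the class of Definition 1.1.

**Example 3.1** (Loss of information). Let $T=3$, $n=s=1$, $D_1=\{0\}$ and $X_2=X_3=[-1,1]$. The only equation is $x_3=x_2$, and the cost is $F(x,\zeta)=-\zeta_3x_3$. The constraints are bounded and do not involve the data. So Assumptions 1 and 2 hold with $C=1$ for every approximation, under either convention, and also in the form used in [3].

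Let $S$ be uniform on $\{-1,1\}$. Let $U\in(0,1]$ be independent of $S$, with

$$
\mathbb P(U\le\varepsilon)=p(\varepsilon):=\frac1{1+\ln(1/\varepsilon)},\qquad 0<\varepsilon\le1.
$$

Define

$$
\xi=(0,\ SU,\ S),\qquad \tilde\xi=\big(0,\ \xi_2\mathbf 1_{\{|\xi_2|>\varepsilon\}},\ \xi_3\big).
$$

The support of $\xi$ contains $(0,0,\pm1)$, so $\tilde\xi$ is an approximation. Moreover, $M=1$ and $\Delta\le\varepsilon$.

The decision $x_2=x_3=\operatorname{sign}\xi_2=S$ gives $\upsilon(\xi)=\upsilon(\tilde\xi)=-1$. A $\mathcal G_2$-measurable $x_2$ can still equal $S$ on $\{U>\varepsilon\}$. On $\{U\le\varepsilon\}$ it must be constant, so this event contributes zero to the expected cost. Thus

$$
\upsilon_{\mathcal G}(\tilde\xi)-\upsilon(\xi)=p(\varepsilon).
$$

For every $a>0$, we have $p(\varepsilon)/\varepsilon^a\to\infty$ as $\varepsilon\downarrow0$. Hence no bound of the form $L\|\xi-\tilde\xi\|_{L_\infty}^a$ holds, even if $L$ depends on $\xi$. In particular, (4) fails with $\upsilon_{\mathcal G}(\tilde\xi)$ in place of $\upsilon(\tilde\xi)$. In this example the class II modification of [3] leaves $x_2=S$ unchanged, and $S$ is not $\mathcal G_2$-measurable.

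**Example 3.2** (Growth for the original problem alone is not enough). Keep the preceding model, but take $X_2=X_3=\mathbb R$. Let $\xi=(0,0,V)$ with $V$ uniform on $[-1,1]$, and let $\tilde\xi=(0,0,\min\{V,1-\varepsilon\})$ with $0<\varepsilon<1$. Assumption 1 holds, and $x_2=x_3$ is an arbitrary deterministic number. Since $\mathbb E[V]=0$, the decision $x=0$ is optimal for $\xi$ and satisfies the growth condition. Since $\mathbb E[\tilde\xi_3]\ne0$, the perturbed value is $-\infty$ under either convention.

**Example 3.3** (The exponent is sharp). Let $T\ge2$, $D_1=\{1\}$ and $X_t=\mathbb R$, with constraints $x_t=\zeta_tx_{t-1}$ and cost $\zeta_Tx_T$. Take $\xi=(0,W,\dots,W)$, where $\mathbb P(W=k)=2^{-k}$ for $k\ge1$. The feasible decision is unique, Assumptions 1 and 2 hold with $C=1$, and $\upsilon(\xi)=\mathbb E[W^T]$.

For $k\ge2$, let $\tilde\xi$ replace the value $k$ of $W$ by $k-1$. Then

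$$
\upsilon(\xi)-\upsilon(\tilde\xi)=2^{-k}\big(k^T-(k-1)^T\big)\ge2^{-k}k^{T-1},\qquad \mathbb E[M^q\Delta]=2^{-k}k^q.
$$

Letting $k\to\infty$ shows that the exponent $T-1$ in Theorem 2.3 cannot be replaced by any $q<T-1$.
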